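# Comparing Minimum Wealths Is Undecidable for I.I.D. Payments at Every Rational Interest Factor Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvency Markov decision processes with interest were introduced by Brázdil et al. to model an investor whose savings or debts are multiplied by a factor $\varrho>1$ in every step. The minimum initial wealth that avoids bankruptcy with probability at least $p$ can be approximated, and for $p=1$ it can be computed exactly.

We show that exact questions about this number are undecidable for $0<p<1$, even without decisions and without market states. For every rational $\varrho>2$ we construct two fixed, finitely supported distributions of i.i.d. payments for which it is undecidable, given $p$, whether the first requires more wealth than the second. It is also undecidable whether the required wealth is rational, and whether it is algebraic. The same holds for every fixed rational $p\in(0,1)$ when the distributions are the input. In particular, no algorithm decides whether the median of $\sum_n 3^{-n}Z_n$ is rational, for i.i.d. bounded integers $Z_n$. For general solvency Markov chains, the results extend to every rational $\varrho>1$.

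## 1 Introduction

A solvency Markov decision process (MDP) [5] describes an investor in a market with finitely many states. In each step the investor picks an action, the wealth is multiplied by an *interest factor* $\varrho>1$, a gain is added, and the market moves at random. The investor goes bankrupt if the wealth is unbounded from below. The central quantity is $\mathbf W(s,p)$, the infimum initial wealth with which bankruptcy can be avoided from state $s$ with probability at least $p$. Equivalently, it is the value-at-risk of the total loss, discounted by $1/\varrho$.

Brázdil, Chen, Forejt, Novotný and Simaitis [5] obtained two kinds of algorithms. For $p=1$ they compute $\mathbf W(s,p)$ exactly, in polynomial time in the case of Markov chains. For other $p$ they approximate it in exponential time, and they prove NP-hardness. They also observe that for an integer $\varrho$, a rational initial wealth leads to only finitely many relevant configurations. One can then decide whether a given wealth is enough.

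This leaves room for an exact algorithm for all $p$, at least for integer $\varrho$ and simple markets. Whatever representation of numbers such an algorithm used, it should tell us which of two investments needs more capital. We show that this is impossible already for a *perpetuity*: the investor has no choices and pays, in each step, an independent sample from one finite distribution.

**Contribution.** Write $\mathbf W_\pi(p)$ for the minimum wealth when the payments have distribution $\pi$. For every rational $\varrho>2$ we prove the following.

- Deciding whether $\mathbf W_\pi(p)\le \mathbf W_{\pi'}(p)$ is $\Pi^0_1$-complete, and so is deciding equality.
- It is undecidable whether $\mathbf W_\pi(p)$ is rational, and whether it is algebraic. In our instances it is rational if a given computation halts, and transcendental otherwise.
- When $\mathbf W_\pi(p)$ is rational, its denominator has no computable bound.

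Each statement holds for fixed distributions with $p$ as the only input. Each also holds for any fixed rational $p\in(0,1)$ with the distributions as the input. If a payment is made only once every few steps, the results hold for every rational $\varrho>1$. So the exact algorithm of [5] for Markov chains and $p=1$ extends to no rational level in $(0,1)$, at any interest factor.

The main difficulty is that i.i.d. payments have no states in which to store a program. We keep the control state in the wealth itself. Each instruction of the program becomes a possible payment, and so it may be drawn when the wealth encodes the wrong state. We place the payments so that every such mismatch lands where the probability of solvency is locally constant. The total effect of the mismatches can then be compensated exactly.

Section 2 gives the definitions and a small example. Section 3 states the results, and Section 4 contains the construction. Two routine verifications are in the appendix.

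**Related work.** Randour, Raskin and Sankur [14] study a gap version of the threshold problem for discounted sums and show PP-hardness for a single constraint. They also relate exact two-dimensional queries to the target discounted-sum problem [4].

The closest recent results are due to Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi. For integer $\varrho$, they optimise piecewise-constant utilities in MDPs exactly and prove this problem PSPACE-hard [2]. For Markov chains and rational $\varrho$, they show that the probability of a given rational discounted sum is rational and computable, and that tail probabilities can be approximated [3]. In these works the thresholds are rational inputs, whereas here the threshold is the unknown.

Quantile problems for undiscounted MDPs are Positivity-hard [12]. Undecidability is known for the discounted conditional value-at-risk under partial observation [11], and for the total variation distance of labelled Markov chains [10]. We know of no published undecidability result for quantiles of discounted sums in finite Markov chains. Our i.i.d. model can be viewed as a one-action solvency game [1] with interest.

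The proof borrows three classical ideas. Solutions of two-scale equations such as (1) below can be evaluated by matrix products along digit expansions [8], that is, by weighted automata [7]. Here we go in the opposite direction, from the matrices to the equation. Removing negative weights by adding a dominant positive term goes back to Turakainen [16]. Computing with a finite control that reads its own output is the principle of tag systems [13, 6].

## 2 Preliminaries

All numbers given to algorithms are rational. Throughout, $\beta=1/\varrho$. The class $\Pi^0_1$ consists of the complements of the recursively enumerable sets.

**Definition 1 (Solvency Markov chain [5]).** A *solvency Markov chain* is a tuple $(S,T,F,\varrho)$, where $S$ is a finite set of states, $T$ is a rational stochastic matrix on $S$, $F:S\to\mathbb Q$ is a gain function, and $\varrho>1$ is rational. Along a run $s_0s_1\dots$ the wealth evolves by $x_{n+1}=\varrho x_n+F(s_n)$.

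The factor $\varrho$ is called the interest rate in [5].

**Objectives.** A run is *winning* if $\liminf_n x_n>-\infty$. Let $\mathit{Val}(s,x)$ be the probability of winning from state $s$ with wealth $x$, and put $\mathbf W(s,p)=\inf\{x\mid \mathit{Val}(s,x)\ge p\}$. We allow real $x$, which does not change the infimum. By [5, Section 2], a run is winning if and only if
$$x_0+\sum_{n\ge0}\beta^{n+1}F(s_n)\ge0 .$$

**Definition 2 (Lottery).** A *lottery* $\pi$ is a distribution with rational probabilities on finitely many non-negative rationals, called *payments*. For independent $Z_1,Z_2,\dots$ with distribution $\pi$, put
$$Y=\sum_{n\ge1}\beta^nZ_n,\qquad V(x)=\mathbb P(Y\le x),\qquad \mathbf W_\pi(p)=\inf\{x\mid V(x)\ge p\}.$$

A lottery is a solvency Markov chain in which all rows of $T$ are equal. Take an initial state $s$ with gain $0$, and a state with gain $-\varrho z$ for each payment $z$. Let every state move to the state of $z$ with probability $\pi(z)$. Then $\mathit{Val}(s,x)=V(x)$ and $\mathbf W(s,p)=\mathbf W_\pi(p)$.

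Conditioning on $Z_1$ gives
$$V(x)=\sum_z\pi(z)\,V(\varrho x-z).\tag{1}$$

**Example 3.** Let $\varrho=10$ and consider the following lottery.

| $z$ | 0 | 5 | 9 | 10 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|
| $25\,\pi(z)$ | 5 | 5 | 1 | 5 | 1 | 5 | 3 |

Here $0\le Y\le 16/9$. For a binary word $w=w_1w_2\dots$ and $j\in\{0,1\}$, let $f_j(w)=V(j+5\sum_n w_n10^{-n})$. For a digit $d\in\{0,1\}$, equation (1) reads
$$f_0(dw)=\tfrac d5+\tfrac15f_0(w),\qquad f_1(dw)=\tfrac25+\tfrac{6d}{25}+\tfrac15f_0(w)+\tfrac1{25}f_1(w).$$
Thus the integer part of the wealth acts as a control state. The unique bounded solution is
$$f_0(w)=\sum_n w_n5^{-n},\qquad f_1(w)=\tfrac5{12}+\tfrac54\sum_n w_n\big(5^{-n}-5^{-(2n+1)}\big).$$

Let $w$ have ones exactly at the positions $1,3,7,15,\dots$. The last sum telescopes, and $f_1(w)=2/3$. Keeping only an initial segment of these ones gives a smaller value. Hence
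$$\mathbf W_\pi(2/3)=1+50\sum_{i\ge1}10^{-2^i}=1.505000500000005\ldots,$$
which is transcendental by a theorem of Kempner [9].

In this example the equation $V(x)=2/3$ copies the digit at position $n$ to position $2n+1$. We will replace copying by an arbitrary finite-state computation.

## 3 Lower Bounds

Fix a deterministic Turing machine $U$ that on each input accepts, rejects or runs forever. We choose $U$ so that both its set of accepted inputs and its set of halting inputs are complete for the recursively enumerable sets. Our lower bounds follow from one simulation theorem.

**Theorem 4.** *Let $\varrho>2$ be rational. There is a finite set $K$ of non-negative integers with the following property. From an input $I$ of $U$ one can compute lotteries $\pi^+,\pi^-$ with payments in $K$, and a rational $p\in(0,1)$, such that the numbers $W^\pm=\mathbf W_{\pi^\pm}(p)$ satisfy:*

1. *If $U$ accepts $I$, then both are rational and $W^+>W^-$.*
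2. *If $U$ rejects $I$, then both are rational and $W^+<W^-$.*
3. *If $U$ runs forever on $I$, then $W^+=W^-$, and this number is transcendental.*
4. *If $U$ halts after $\tau\ge1$ steps, then both have denominator at least $2^\tau/C$, where $C$ does not depend on $I$.*

*Moreover, either one of the following can be arranged:*

- **(A)** *the lotteries $\pi^+,\pi^-$ do not depend on $I$;*
- **(B)** *$p$ is any rational in $(0,1)$ fixed in advance.*

The proof is in Section 4. We first derive the consequences.

**Theorem 5.** *Let $\varrho>2$ be rational.*

1. *The problems "$\mathbf W_\pi(p)\le\mathbf W_{\pi'}(p)$?" and "$\mathbf W_\pi(p)=\mathbf W_{\pi'}(p)$?" are $\Pi^0_1$-complete.*
2. *It is undecidable whether $\mathbf W_\pi(p)$ is rational, and whether it is algebraic.*
3. *No computable function of the input bounds the denominator of $\mathbf W_\pi(p)$ whenever this number is rational. Nor does one bound $1/|\mathbf W_\pi(p)-\mathbf W_{\pi'}(p)|$ whenever the two numbers differ.*

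*These statements hold for two fixed lotteries, with a rational $p\in(0,1)$ as the input. They also hold for every fixed rational $p\in(0,1)$, with lotteries on a fixed finite set of integers as the input.*

*Proof.* Truncating the series for $Y$ after $n$ terms changes $Y$, and hence each of its quantiles, by at most $\beta^n z_{\max}/(\varrho-1)$, where $z_{\max}$ is the largest payment. The truncated sum has a finite, computable distribution. So $\mathbf W_\pi(p)$ can be approximated to any precision, and both problems in (1.) belong to $\Pi^0_1$.

In Theorem 4, we have $W^+\le W^-$ exactly when $U$ does not accept, and $W^+=W^-$ exactly when $U$ does not halt. This proves (1.). Rationality and algebraicity of $W^+$ are each equivalent to halting, which proves (2.).

A computable bound on the denominator would give a computable bound on the halting time of $U$. A computable bound on the inverse difference would let us decide equality by approximation. This proves (3.). ∎

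Spacing out the payments removes the restriction on $\varrho$.

**Corollary 6.** *For every rational $\varrho>1$, statements (1.)–(3.) of Theorem 5 hold for the minimum wealths $\mathbf W(s,p)$ of solvency Markov chains with interest factor $\varrho$. One may fix either the two chains or any rational $p\in(0,1)$. Each chain needs only one state with more than one successor.*

*Proof.* Choose $\ell\ge2$ with $\varrho^\ell>2$, and take the lotteries for the factor $\varrho^\ell$. Turn each lottery $\pi$ into a chain as follows. The state $s$ has gain $0$ and moves to a state $z$ with probability $\pi(z)$. The state $z$ has gain $-\varrho^{2-\ell}z$ and leads back to $s$ through $\ell-2$ further states of gain $0$.

The discounted sum of gains is $-\sum_{n\ge1}\varrho^{-\ell n}Z_n$. So $\mathbf W(s,p)$ equals $\mathbf W_\pi(p)$ for the factor $\varrho^\ell$. The truncation argument for membership in $\Pi^0_1$ applies to every chain. ∎

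For instance, at 5% interest it suffices to make one random payment every 15 steps.

For integer $\varrho$ the results are close to the limit of what can be undecidable. Since $V$ is right-continuous, $\mathbf W_\pi(p)\le x$ is equivalent to $V(x)\ge p$, and for rational $x$ this is decidable [5, 2]. Thus each of the two minimum wealths can be tested against any rational budget, although they cannot be tested against each other.

The NP-hardness proof in [5] relies on jumps of $\mathit{Val}(s,\cdot)$. Ours does not: $V$ is continuous for every lottery with at least two payments (see [3, Lemma 5]).

## 4 The Construction

Fix a rational $\varrho>2$. Let $N\ge2$, let $m\ge2$ be a power of two, and put
$$\Gamma=\{0,\dots,m-1\},\qquad D=Nm,\qquad \eta=\frac1{20D}.$$
From now on, words $w=w_0w_1\dots\in\Gamma^\omega$ are indexed from $0$. The letters $j,l$ range over $\{0,\dots,N-1\}$, and $d$ ranges over $\Gamma$.

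### 4.1 Storing States in the Wealth

We first describe the recurrences that we can impose on $V$.

**Definition 7 ($\kappa$-system).** Let $\kappa\in(0,1)$ be rational. A *$\kappa$-system* consists of rationals $A_d(j,l)\ge0$ and $b(j,d)$ such that, for all $j$ and $d$,
$$\sum_lA_d(j,l)=\kappa,\qquad |b(j,d)-(mj+d+1)|\le\tfrac1{10}.$$
Its *solution* is the family of bounded functions $f_j:\Gamma^\omega\to\mathbb R$ with
$$f_j(dw)=b(j,d)+\sum_lA_d(j,l)\,f_l(w).\tag{2}$$

The solution exists and is unique, because the right-hand side of (2) is a contraction in the supremum norm.

**Proposition 8.** *There are an integer $k\ge1$, a finite set $K\subseteq\mathbb Q_{\ge0}$, and rationals $c$ and $0=e_0<\dots<e_{m-1}$, depending only on $\varrho,N,m$, with the following property. Let $a\in(0,1)$ be rational with $a^k\ge1-\eta$, and put*
$$\varepsilon=\frac{1-a}{2D},\qquad\kappa=\varepsilon\eta .$$
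*From any $\kappa$-system one can compute a lottery $\pi$ with payments in $K$ such that, for all $w\in\Gamma^\omega$ and all integers $h\ge0$,*
$$\mathbf W_\pi\Big(a^h\big(a+\varepsilon f_0(w)\big)\Big)=\beta^h\Big(c+\sum_{i\ge0}\beta^{ki}e_{w_i}\Big).$$

*Proof.* We proceed in five steps.

**Where $V$ is constant.** Since $\varrho>2$, there is a rational $\delta\in(0,\frac12)$ with
$$1+\delta\le(\varrho-1)(1-2\delta).$$
The lottery will pay $0$ with probability $a$, and all its other payments will lie in $[1,1+\delta]$. For every such lottery we have $0\le Y\le1-2\delta$. Therefore
$$V(y)=0\ \text{ for }y<0,\qquad V(y)=1\ \text{ for }y\ge1-2\delta.\tag{3}$$
If $y<1$, only the payment $0$ contributes to (1) at $x=\beta y$. Iterating this gives
$$V(\beta^hy)=a^hV(y)\qquad\text{for } y<1,\ h\ge0.\tag{4}$$
In particular, $V$ equals $a^h$ on the whole interval $\beta^h\cdot(1-2\delta,1)$, whatever the remaining probabilities are.

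**Points whose differences lie in these intervals.** Choose integers $J$ and $n$ with $\theta:=\beta^J\le\delta/4$ and $2^n>2D$. Put $k=J(n+2)$ and $\lambda=\beta^k=\theta^{n+2}$. For an integer $0\le t<2^n$ with binary digits $t_1\dots t_n$, most significant first, let
$$z_t=(1-\delta)\sum_{i=1}^nt_i\theta^i\ \in[0,\delta/2].$$
Suppose that $t'<t$, and let $i$ be the first digit in which they differ. Then
$$\big|z_t-z_{t'}-(1-\delta)\theta^i\big|\le2\theta^{i+1}.\tag{5}$$
Hence $z_t$ is strictly increasing in $t$. For such a pair we define $\omega(t,t')=a^{Ji}$. This number lies in $[1-\eta,1]$, because $Ji\le k$.

We encode a state $j$ together with a word $w$ by
$$X_j(w)=1+z_{2mj+1}+\langle w\rangle,\qquad\text{where }\ \langle w\rangle=\sum_{i\ge0}\lambda^iz_{2w_i}\in[0,\delta].$$
We have $1\le X_j(w)<2$, and so $\beta X_j(w)<1$. As $m$ is a power of two, the integers $2mj+1$ and $2d$ have their binary ones in different places. Consequently
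$$X_j(dw)=1+z_{2u+1}+\lambda\langle w\rangle,\qquad\text{where }u=mj+d.\tag{6}$$

**The lottery.** Besides the payment $0$, there are groups of payments numbered $0,\dots,2D$. For each $u=mj+d\in\{0,\dots,D-1\}$ we define two groups.

- Group $2u+1$ contains, for every $l$, the *transition payment* $1+z_{2u+1}-\lambda(1+z_{2ml+1})$, with probability $a^{1-k}A_d(j,l)$.
- Group $2u$ contains the single payment $1+z_{2u}$, with probability $\varepsilon y_u$.

Group $2D$ contains the single payment $1+z_{2D}$, which receives the remaining probability. The rationals $y_0,\dots,y_{D-1}$ are determined by the triangular system
$$\sum_{v\le u}\omega(2u+1,2v)\,y_v=b(j,d)-\eta\Big(a+a^{1-k}\sum_{v<u}\omega(2u+1,2v+1)\Big),\qquad u=mj+d.\tag{7}$$
Appendix A.1 checks that all the probabilities are non-negative.

Group $t$ lies in $[1+z_t-2\lambda,\,1+z_t]$. Group $0$ is the payment $1$, and $z_1>2\lambda$. So all groups lie in $[1,1+\delta]$, and (3) and (4) apply. The set $K$ of listed payments does not depend on $a$ or on the system.

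**The recurrence for $V$.** Let $G_j(w)=V(\beta X_j(w))$. Fix $j$ and $d$, and put $u=mj+d$ and $t=2u+1$. By (1),
$$G_j(dw)=\sum_z\pi(z)\,V\big(X_j(dw)-z\big).$$
There are three kinds of terms.

- The payment $0$ contributes $a$, by (3).
- Let $z$ belong to a group $t'\ne t$, and let $i$ be the first digit in which $t$ and $t'$ differ. By (6), $X_j(dw)-z$ is within $3\lambda\le\theta^{i+1}$ of $z_t-z_{t'}$. By (5), it is therefore within $3\theta^{i+1}<\delta\theta^i$ of $\pm(1-\delta)\theta^i$, with the sign of $t-t'$. If $t'>t$, it is negative and $V$ is $0$ there. If $t'<t$, it lies in $\theta^i\cdot(1-2\delta,1)$, where $V$ equals $\omega(t,t')$.
- Let $z$ be the transition payment for $l$ in group $t$. Then $X_j(dw)-z=\beta^kX_l(w)$. By (4), the value of $V$ at this point is $a^{k-1}G_l(w)$.

Adding the terms, and then using (7) and $\kappa=\varepsilon\eta$, we obtain
$$\begin{aligned}G_j(dw)&=a+\varepsilon\sum_{v\le u}\omega(t,2v)y_v+a^{1-k}\kappa\sum_{v<u}\omega(t,2v+1)+\sum_lA_d(j,l)G_l(w)\\&=a-a\kappa+\varepsilon\, b(j,d)+\sum_lA_d(j,l)G_l(w).\end{aligned}$$
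By (2), the functions $a+\varepsilon f_j$ satisfy the same recurrence. Its bounded solution is unique, so
$$V(\beta X_j(w))=a+\varepsilon f_j(w).\tag{8}$$

**No smaller wealth suffices.** Let $x=\beta X_0(w)$. We show that $V(y)<V(x)$ for every $y<x$.

Consider a transition payment for $(j,d,l)$ followed by $k-1$ zero payments. Under the update $x\mapsto\varrho x-z$, this block takes $\beta X_j(dw')$ to $\beta X_l(w')$. Since $\kappa>0$, for each $(j,d)$ some such block has positive probability.

Hence for every $r$ there is a sequence of $kr$ payments, of positive probability, that takes $x$ to a point $x'=\beta X_l(w')$. Conditionally on this sequence we have $Y-x=\lambda^r(Y'-x')$, where $Y'$ is distributed as $Y$. Moreover, $0\le Y'\le x'<1$ holds with probability $V(x')\ge a$. So $\mathbb P(x-\lambda^r<Y\le x)>0$ for every $r$, which proves the claim.

By (4), we also have $V(\beta^hy)<V(\beta^hx)=a^hV(x)$ for all $y<x$. Thus $\mathbf W_\pi(a^hV(x))=\beta^hx$. Together with (8), this proves the proposition with $c=\beta(1+z_1)$ and $e_d=\beta z_{2d}$. ∎

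### 4.2 Machines That Read Their Own Output

A *Mealy machine* has states $0,\dots,N-1$ and initial state $0$. On reading the digit $d$ in state $j$, it outputs $\mathit{out}(j,d)\in\Gamma$ and moves to $\mathit{next}(j,d)$. We require $N-1$ to be a *sink*, which is never left and always outputs $0$. Let $o^j_i(w)$ be the digit output on reading $w_i$, when the machine is started in state $j$ on the word $w$.

**Definition 9 (Trace).** Fix an integer $L\ge2$. A word $w\in\Gamma^\omega$ is a *trace* of the machine with *seed* $\sigma\in\Gamma^\omega$ if
$$w_{Li+1}=\sigma_{Li+1}+o^0_i(w)\quad\text{for all }i\ge0,$$
and $w$ agrees with $\sigma$ at all other positions.

The next lemma generalises the telescoping in Example 3.

**Lemma 10.** *Let $\kappa$ be as in Proposition 8, and let $\gamma$ be a rational with $|\gamma-1|\le\frac1{20}$. From a Mealy machine and $L$ one can compute a $\kappa$-system such that*
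$$f_0(w)=\gamma+\sum_i\kappa^i\sigma_i$$
*whenever $w$ is a trace with seed $\sigma$.*

*Proof.* Define
$$f_j(w)=\gamma+mj+\sum_{i\ge0}\kappa^iw_i-\sum_{i\ge0}\kappa^{Li+1}o^j_i(w).$$
On a trace, $f_0$ has the stated value by Definition 9.

Write $j'=\mathit{next}(j,d)$. Since the sink outputs only zeros, splitting off the first digit gives
$$f_j(dw)=b(j,d)+\kappa^Lf_{j'}(w)+(\kappa-\kappa^L)f_{N-1}(w),$$
where
$$b(j,d)=\gamma+mj+d-\Big[\kappa\,\mathit{out}(j,d)+\kappa^L(\gamma+mj')+(\kappa-\kappa^L)(\gamma+D-m)\Big].$$
The coefficients $\kappa^L$ and $\kappa-\kappa^L$ are non-negative and sum to $\kappa$. The bracket lies between $0$ and $2D\kappa=(1-a)\eta\le\frac1{20}$. Hence $|b(j,d)-(mj+d+1)|\le\frac1{10}$. ∎

A trace can list the successive configurations of $U$, separated by long runs of zeros. The following lemma is proved in Appendix A.2.

**Lemma 11.** *There are Mealy machines $\mathcal T^+,\mathcal T^-$, with the same $N$ and $m$, that have the following property for every $L\ge2$. From an input $I$ one can compute an integer $R\ge5$ and a seed $\sigma$ that vanishes outside $[R,2R-5]$, such that the machines have traces $w^+,w^-$ with seed $\sigma$ satisfying:*

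1. *All non-zero digits of $w^\pm$ lie in the windows $B_r=[L^rR,\,2L^rR-5]$, for $r\ge0$. If $U$ makes at least $r$ steps on $I$, both traces have a non-zero digit in $B_r$.*
2. *If $U$ runs forever, then $w^+=w^-$.*
3. *If $U$ halts, then both traces have finitely many non-zero digits, and they differ in exactly one position. Their digits there are $(1,0)$ if $U$ accepts and $(0,1)$ if $U$ rejects.*

### 4.3 Proof of Theorem 4

Take $N$ and $m$ from Lemma 11, and then $k,K,c,e_d$ from Proposition 8. Let $\nu$ be the numerator of $\varrho$, and choose $L\ge2$ with $\varrho^L\ge\nu^6$. Fix a rational $a_0\in(0,1)$ with $a_0^k\ge1-\eta$.

Below we choose a rational $a\in[a_0,1)$ and an integer $h\ge0$, both independent of $I$. The choice of $a$ determines $\varepsilon$ and $\kappa$. For the seed $\sigma$ of $I$, put $\zeta=\sum_i\kappa^i\sigma_i$. This is a computable rational with $0\le\zeta\le2m\kappa^2\le\frac1{40}$.

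**Parameters for (A).** Let $a=a_0$, $h=0$ and $\gamma=1$. Put $p=a+\varepsilon(1+\zeta)$, which lies in $(0,1)$.

**Parameters for (B).** Here $p$ is given. Choose $h$ with $a_0^h<p$. The continuous function
$$a\mapsto a^h\Big(a+\frac{1-a}{2D}\Big)$$
is smaller than $p$ at $a_0$ and equals $1$ at $1$. So it takes the value $p$ at some $a^*\in(a_0,1)$.

The quantity $\gamma_0=(pa^{-h}-a)/\varepsilon$ depends continuously on $a\in(0,1)$ and equals $1$ at $a^*$. We can therefore fix a rational $a\in(a_0,1)$ with $|\gamma_0-1|\le\frac1{40}$. Put $\gamma=\gamma_0-\zeta$.

**The minimum wealths.** In both cases, $|\gamma-1|\le\frac1{20}$ and $p=a^h(a+\varepsilon(\gamma+\zeta))$. Apply Lemma 10 and then Proposition 8 to $\mathcal T^\pm$, and call the resulting lotteries $\pi^\pm$. In case (A) they do not depend on $I$.

The system for $\mathcal T^\pm$ satisfies $f_0(w^\pm)=\gamma+\zeta$. Hence
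$$W^\pm=\beta^h\Big(c+\sum_{i\ge0}\beta^{ki}e_{w^\pm_i}\Big).\tag{9}$$
Since $0=e_0<e_1$, Lemma 11 now gives statements (1.) and (2.), and the equality in (3.).

**Transcendence and denominators.** Let $W$ be one of $W^\pm$. Let $\xi_r$ be the value of (9) with the sum restricted to $i<2L^rR$. If $q$ is a common denominator of $\beta^hc$ and the numbers $\beta^he_d$, then $\xi_r$ is an integer multiple of $1/q_r$, where
$$q_r=q\,\nu^{2kL^rR}.$$

Suppose that $U$ makes at least $r+1$ steps. By Lemma 11, some omitted term is non-zero, and all such terms have $i\ge L^{r+1}R$. So there are constants $C_0,C_1$, independent of $I$ and $r$, with
$$0<W-\xi_r\le C_0\,\varrho^{-kL^{r+1}R}\le C_0\,\nu^{-6kL^rR}=C_1\,q_r^{-3}.\tag{10}$$

Roth's theorem [15] implies that for every real algebraic $\alpha$ there is $c_\alpha>0$ such that $|\alpha-P/Q|\ge c_\alpha Q^{-5/2}$ for all integers $P$ and $Q\ge1$ with $P/Q\ne\alpha$. (For rational $\alpha$ this is elementary.) If $U$ runs forever, then (10) holds for all $r$, and so $W$ is transcendental. This completes (3.).

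If $U$ halts after $\tau\ge1$ steps, apply (10) with $r=\tau-1$. If $W$ has denominator $Q$, then $W-\xi_r\ge1/(Qq_r)$. Therefore $Q\ge q_r^2/C_1\ge2^\tau/C_1$, which is (4.).

Finally, multiply all payments by a common denominator of $K$. This makes them integers and multiplies $W^\pm$ by a fixed positive integer, which affects only the constant in (4.). ∎

## 5 Conclusions

The digits of the minimum wealth can record an arbitrary computation, even when the investor makes no decisions. As a result, minimum wealths cannot be compared or tested for rationality at any fixed rational level $0<p<1$. We proved this for i.i.d. payments at every rational $\varrho>2$, and for solvency Markov chains at every rational $\varrho>1$.

Two questions are not settled here. The first is the i.i.d. case with $\varrho\le2$. There the support of $Y$ is an interval, so the constant pieces of $V$ used in Proposition 8 do not exist. The second is whether the minimum wealth of a Markov chain can be compared with a given rational when $\varrho$ is not an integer.

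# Technical Appendix

## A Proofs for Section 4

### A.1 The Probabilities in Proposition 8

We show that every $y_u$ is positive, and that the groups $0,\dots,2D-1$ have total probability less than $1-a$.

We have $a^{1-k}\le1/(1-\eta)\le2$. So the amount subtracted from $b(j,d)$ in (7) lies between $0$ and $2D\eta=\frac1{10}$. The right-hand side of (7) therefore lies in $[u+\frac45,\,u+\frac{11}{10}]$.

We prove by induction on $u$ that $y_u>0$ and $y_0+\dots+y_u<u+\frac32$. The earlier numbers $y_v$ are positive and sum to less than $u+\frac12$; for $u=0$ the sum is empty. All coefficients $\omega$ are at most $1$, so (7) gives
$$\omega(2u+1,2u)\,y_u>\big(u+\tfrac45\big)-\big(u+\tfrac12\big)>0.$$
All coefficients are also at least $1-\eta$, so
$$y_0+\dots+y_u\le\frac{u+\frac{11}{10}}{1-\eta}\le u+\tfrac{11}{10}+4D\eta<u+\tfrac32 .$$
This completes the induction.

The even groups below $2D$ thus have total probability less than $\varepsilon(D+\frac12)$. The odd groups have total probability $Da^{1-k}\kappa\le\varepsilon/10$. The sum is less than $2D\varepsilon=1-a$. ∎

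### A.2 Proof of Lemma 11

We may assume that $U$ has a one-way infinite tape and never moves off its left end. A *cell* is a tape symbol, possibly paired with a control state. A *configuration* is a word $c_1\dots c_\ell$ of cells in which exactly one cell carries a state, and $c_\ell$ is the blank $\square$ without a state.

The successor of a non-halting configuration is $c'_1\dots c'_\ell\square$. Here $c'_i$ is a fixed function of $(c_{i-1},c_i,c_{i+1})$, with the convention $c_0=c_{\ell+1}=\#$. Choose a power of two $m$ large enough to identify the cells and $\#$ with distinct non-zero digits.

**The machines.** Both machines remember the last two cells read from the current configuration. In the initial state they remember none. They obey the following rules.

- On $0$, they output $0$ and keep their state.
- On the first cell $c_1$ they output $0$. On a later cell $c_{i+1}$ they output $c'_i$.
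- On $\#$ they output $c'_\ell$. In the next two steps, whatever they read, they output $\square$ and $\#$. Then they return to the initial state.

There is one exception. On a cell that carries a halting state, both machines move to the sink. In that step $\mathcal T^+$ outputs $1$ if the state is accepting and $0$ otherwise, while $\mathcal T^-$ does the opposite. All unspecified transitions lead to the sink with output $0$.

**The seed.** Let $c_1\dots c_\ell$ be the initial configuration for $I$, and put $R=\ell+5$. The seed contains $c_1\dots c_\ell\#$ at the positions $R,\dots,2R-5$, and zeros elsewhere.

**The traces.** Since $Li+1>i$, Definition 9 determines the digits of a trace one after another. On the positions below $R$, the machine reads and outputs only zeros. So every non-zero output is placed beyond position $LR$, where the seed vanishes. All digits therefore belong to $\Gamma$, and the traces exist.

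We claim the following for every $r$ such that $U$ makes at least $r$ steps. When the machine arrives at position $L^rR$:

- it is in its initial state;
- the non-zero digits in $B_r$ spell the configuration after $r$ steps, followed by $\#$;
- all non-zero digits placed so far lie in $B_0\cup\dots\cup B_r$.

This holds for $r=0$. Assume that it holds for $r$, and that the configuration is not halting. All later outputs are placed beyond position $L^{r+1}R$, so they do not affect what is read before that position.

The machine now outputs the successor configuration and $\#$, in order and interspersed with zeros. It does so while reading positions $i$ with $L^rR\le i\le2L^rR-3$. For these positions,
$$L^{r+1}R\le Li+1\le2L^{r+1}R-3L+1\le2L^{r+1}R-5,$$
so the outputs lie in $B_{r+1}$. The machine then stays in its initial state and reads zeros until it arrives at position $L^{r+1}R$. This proves the claim.

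If $U$ runs forever, the exception never applies, and the claim gives (1.) and (2.).

Suppose that $U$ halts after $r$ steps. The two machines behave identically until they read the halting cell, at some position $i\in B_r$. Their outputs on $B_r$ are placed in $B_{r+1}$, and all their outputs after position $i$ are zero. Hence the traces have finitely many non-zero digits, all inside the windows. They differ only at position $Li+1$, in the stated way. This gives (1.) and (3.). ∎
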